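# Gaussian Mean Estimation with Personalized Privacy: Exact Minimax Risk in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the mean of $N(\theta,I_d)$ when user $i$ holds one sample and has a personal privacy budget $\epsilon_i\in(0,\infty]$. Let $\tau$ solve $\sum_i\epsilon_i(\tau-\epsilon_i)_+=2\pi d$, and put $\alpha^2=d/\sum_i\min\{1,\epsilon_i/\tau\}$. In the high-accuracy regime, we show that the minimax squared error under pure differential privacy is $\Theta(\alpha^2)$, for all budgets and dimensions. Our main result identifies the leading constant. In high dimension the minimax risk is $(1+o(1))\alpha^2$, under both pure and approximate privacy, provided few users have a budget of order $\alpha$. We prove that this proviso cannot be dropped. Under concentrated privacy, the same formula holds for all budgets with $2\pi$ replaced by $4$. To our knowledge these constants are new even for equal budgets: when $\epsilon=o(\alpha)$, reaching error $\alpha$ takes $(\sqrt{2\pi}+o(1))\,d/(\alpha\epsilon)$ samples.

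## 1 Introduction

People who contribute to a dataset seldom want the same amount of protection. Personalized differential privacy gives each of them a separate budget [JYC15]. Ordinary differential privacy (DP) is the case of equal budgets, and learning with public data is the case in which some budgets are infinite.

The statistical cost of personalization is understood mainly for scalar means [FMMO22, CMC23]. Dong and Ge [DG26] recently determined it for one-dimensional Gaussians, up to logarithmic factors, and left the high-dimensional case open. Cyffers and Ziani [CZ26] ask whether affine estimators remain optimal with many privacy levels, and what changes under other notions of privacy.

Rates alone give an incomplete answer, because the benefit of personalization is often a constant factor. For example, combining public and private samples does not improve the rate of approximately private mean estimation, up to logarithmic factors [UMBGA24], but it does improve the constants [LLHR24]. We therefore ask for the minimax risk itself.

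### 1.1 Our Contributions

**A lower bound for all budgets.** We prove that the risk is at least $(1-o(1))\alpha^2$ (Theorem 1). A weighted Tukey mechanism matches this up to an absolute constant in every dimension (Lemma 3). This answers the question of [DG26] for replacement neighbors and known covariance, in the high-accuracy regime, with no logarithmic gap.

**The exact constant.** We construct a purely private estimator with risk $(1+o(1))\alpha^2$ whenever $o(d/\alpha^2)$ users have a budget of order $\alpha$ (Theorem 4). Approximate DP therefore does not even improve the constant. The main difficulty is the factor of two that the exponential mechanism pays for normalization, which we remove. Under concentrated DP we obtain the exact constant for all budgets, and a clipped weighted mean with Gaussian noise attains it (Theorem 5).

**A critical window.** For equal budgets with $n\epsilon^2/d$ a large constant, the risk under pure DP exceeds $\alpha^2$ by a constant factor (Theorem 2). In the window $\epsilon=\Theta(\alpha)$ we determine the risk only up to an absolute constant. Our purely private estimators are not claimed to be computationally efficient.

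### 1.2 Related Work

Weights that saturate at a common level appear in the scalar results of [FMMO22, CMC23]. For equal budgets, the rate of private Gaussian mean estimation is well studied [KLSU19], and estimators based on Tukey depth were analyzed in [BGSUZ21, LKKO21]. Sharp constants are known for additive noise under Gaussian DP [DSZ21], and for a scalar Gaussian mean in the local model [KS25]. Our lower bound covers all estimators in the central model.

That bound is a fingerprinting argument [BUV14, DSSUV15], written with the van Trees identity [GL95]. It uses a technique of Ullah, Menart, Bassily, Guzmán and Arora [UMBGA24], who bound the correlation with public samples jointly by Cauchy–Schwarz, and with private samples individually by privacy. We split each sample fractionally between these two bounds and charge them to different parts of the risk.

The upper bound uses the exponential mechanism [MT07], with noise close to that of the $K$-norm mechanism [HT10]. It also uses distance to instability [DL09], Lipschitz extension [KNRS13], and a concavity property from the theory of moment measures [CK15]. Pairwise filtering for privacy appears in [TCKMS22]. Our filter relies on the folklore stability of greedy matching.

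## 2 Preliminaries

Norms are Euclidean for vectors and spectral for matrices, and $\Phi$ is the standard normal distribution function. Constants $C,c_0>0$ are absolute.

**Personalized privacy.** The budgets are public, and at least one is finite. An estimator is $(\epsilon,\delta)$-DP if, for every $i$, its output laws $P,P'$ on any two datasets differing only in entry $i$ satisfy $P(E)\le e^{\epsilon_i}P'(E)+\delta$ for all events $E$. It is *pure* if $\delta=0$. It is *zero-concentrated DP* (zCDP) [BS16] if instead the Rényi divergences satisfy $D_t(P\|P')\le t\epsilon_i^2/2$ for all $t>1$. An infinite budget imposes no constraint.

**Minimax risk.** The data are independent $X_1,\dots,X_n\sim N(\theta,I_d)$, with $\|\theta\|\le B$ and $B\ge1$. We write $\mathcal R_\delta$ and $\mathcal R_{\rm z}$ for $\inf_{\hat\theta}\sup_\theta\mathbb E\|\hat\theta-\theta\|^2$ over $(\epsilon,\delta)$-DP and zCDP estimators, respectively.

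**Effective sample size.** Set $\kappa=2\pi$ for DP and $\kappa=4$ for zCDP. Define $\tau$, $n_{\rm eff}$ and $\alpha$ by
$$\sum_{i:\epsilon_i<\tau}\epsilon_i(\tau-\epsilon_i)=\kappa d,\qquad n_{\rm eff}=\sum_i\min\{1,\epsilon_i/\tau\},\qquad \alpha^2=\frac d{n_{\rm eff}}.$$
Rearranging the first equation gives
$$\tau^2n_{\rm eff}=\sum_i\min\{\epsilon_i,\tau\}^2+\kappa d,\qquad\text{and hence}\qquad \tau\ge2\alpha. \tag{1}$$

**Asymptotics.** Limits refer to sequences of instances satisfying
$$\alpha\log(2B)\to0\qquad\text{and}\qquad d/\log n\to\infty. \tag{2}$$
Such a sequence is *non-critical* if, for every fixed $L>1$,
$$\#\{i:\alpha/L\le\epsilon_i\le L\alpha\}=o(n_{\rm eff}).$$

## 3 Lower Bounds for Personalized Mean Estimation

Our first result needs no asymptotic assumption.

**Theorem 1.** *For all $n,d$ and all budgets, with the respective values of $\kappa$,*
$$\mathcal R_\delta\ge\big(1-C\sqrt\alpha-Cn\delta/\sqrt d\big)\alpha^2,\qquad \mathcal R_{\rm z}\ge(1-C\sqrt\alpha)\,\alpha^2.$$

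**Proof Idea.** An accurate estimator has total correlation about $d$ with the centered samples. Its risk is the error of its conditional mean given the data, plus the variance due to its own randomness. The first term controls correlation through independence of the samples. The second controls it through privacy, by comparing a sample with its reflection about $\theta$. We assign a fraction $\min\{1,\epsilon_i/\tau\}$ of sample $i$ to the first bound and the rest to the second.

The bound is not always attained under pure DP.

**Theorem 2.** *There is an absolute constant $t_0$ with the following property. Fix $t>t_0$, and suppose that (2) holds and all budgets equal $\epsilon=\sqrt{td/n}$. Then $\liminf\mathcal R_0/\alpha^2>1$.*

Both proofs are in Appendix B.

## 4 Optimal Estimators

All proofs for this section are in Appendix C.

### 4.1 A Pilot Estimator

**Lemma 3.** *Let $0\le v_i\le\epsilon_i$ be finite, with $S=\sum_iv_i>0$, and let $a^2=d(\|v\|^2+d)/S^2$. If $a\log(2B)\le c_0$, there is a pure DP estimator that uses only the samples with $v_i>0$ and satisfies $\sup_\theta\mathbb E\|\hat\theta-\theta\|^4\le Ca^4$.*

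For $v_i=\min\{\epsilon_i,\tau\}$, equation (1) gives $a\le\alpha$. Together with Theorem 1, this shows that $\mathcal R_0=\Theta(\alpha^2)$ whenever $\alpha\log(2B)$ is below a small absolute constant.

### 4.2 The Exact Risk under Pure and Approximate DP

Our main result is the following.

**Theorem 4.** *Along every non-critical sequence satisfying (2), and for all $0\le\delta\le1/n$, we have $\mathcal R_\delta=(1+o(1))\alpha^2$ with $\kappa=2\pi$.*

The estimator spends a small share of the users on a pilot $\theta_0$. It then runs Algorithm 1 on the remaining points $z_i=X_i-\theta_0$ and rescales the output.

For a continuous function $V$ on the unit sphere, define
$$q_V(y)=\max_{\|u\|=1}\{\langle u,y\rangle-V(u)\},\qquad Z(V)=\int_{\mathbb R^d}e^{-q_V}.$$
Let $P_V$ be the law with density $e^{-q_V}/Z(V)$. The function $q_V$ is convex, and every maximizer is a subgradient. So for almost every $y$ the maximizer $u_V(y)$ is unique and equals $\nabla q_V(y)$.

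The algorithm has weights $w_i\in(0,1]$, widths $\sigma_i>0$, and parameters $\eta,\rho\in(0,1)$. Write
$$\psi_i(t)=\Phi(t/\sigma_i)-\tfrac12,\qquad \operatorname{dist}(z,z')=\sum_{i:z_i\ne z_i'}w_i,\qquad D=\eta^{-1}\log(3/\eta^3).$$

> **Algorithm 1: Exponential mechanism with a stabilized normalizer**
>
> 1. Set $\tilde w_i=w_i\mathbf 1\{\|z_i\|\le2\sqrt d\}$. Visit the pairs $i<j$ in a fixed order. If $|\langle z_i,z_j\rangle|>\rho d$, subtract $\min\{\tilde w_i,\tilde w_j\}$ from both weights.
> 2. Let $V_z(u)=\sum_i\tilde w_i\psi_i(\langle u,z_i\rangle)$. Call $z$ *balanced* if $|\mathbb E_{y\sim P_{V_z}}\psi_i(\langle u_{V_z}(y),x\rangle)|\le\eta/2$ for all $i$ and all $x\in\mathbb R^d$.
> 3. Let $\Lambda(z)=\sup_{z'}\{\log Z(V_{z'})-\eta\operatorname{dist}(z,z')\}$.
> 4. Let $\Delta(z)$ be the minimum of $D$ and the distance from $z$ to the unbalanced datasets. Put $s(z)=e^{\eta\Delta(z)}/(3+e^{\eta\Delta(z)})$.
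> 5. With probability $s(z)Z(V_z)e^{-\Lambda(z)}$, output $y\sim P_{V_z}$. Otherwise output $\bot$.

Step 5 is well defined because $\Lambda(z)\ge\log Z(V_z)$. The functions $\Lambda$ and $\Delta$ are partial suprema or infima of Borel functions, so they are universally measurable.

**Proof Idea.** Changing $z_i$ moves $q_{V_z}$ by at most $w_i$. The usual analysis pays another $w_i$ for the normalizer, which would quadruple the privacy term in the risk.

On typical data, however, $V_z$ is nearly linear. Stein's method then shows that every marginal of $u_{V_z}(y)$ is nearly a centered Gaussian. Since $\psi_i$ is odd, the normalizer has almost zero derivative in the direction of any new sample. Concavity of $\log Z$ turns this into a global bound. Finally, the filter keeps $V_z$ nearly linear throughout a large neighborhood of typical data, and it does so without increasing sensitivity.

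### 4.3 The Exact Risk under Concentrated DP

**Theorem 5.** *Along every sequence satisfying (2), we have $\mathcal R_{\rm z}=(1+o(1))\alpha^2$ with $\kappa=4$.*

### 4.4 Applications

Both applications assume (2) and $\delta\le1/n$.

**Equal budgets.** Here $\alpha^2=d/n+\kappa d^2/(n\epsilon)^2$. The sequence is non-critical if $n\epsilon^2/d$ tends to $0$ or to $\infty$. In the first case $\mathcal R_\delta\sim2\pi d^2/(n\epsilon)^2$, which is $\pi/2$ times the risk under zCDP.

**Public data.** Suppose $n_{\rm pub}$ budgets are infinite and $n_{\rm priv}$ budgets equal $\epsilon$, with $n_{\rm priv}\epsilon^2=o(d)$. This sequence is non-critical, and
$$\mathcal R_\delta\sim\frac{d}{n_{\rm pub}+n_{\rm priv}^2\epsilon^2/(2\pi d)}.$$
The optimal precisions of the two sources therefore add.

## Appendix A. Additional Preliminaries

We use the following standard facts. The $\xi_i$ are independent uniform signs.

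**A1. Symmetrization and contraction [LT91].** For independent random vectors $F_i$ in a normed space, $\mathbb E\|\sum(F_i-\mathbb EF_i)\|\le2\mathbb E\|\sum\xi_iF_i\|$. If $f_i$ is $b_i$-Lipschitz with $f_i(0)=0$, then for fixed $z_i$,
$$\mathbb E\sup_{\|u\|\le1}\Big|\sum\xi_if_i(\langle u,z_i\rangle)\Big|\le2\Big(\sum b_i^2\|z_i\|^2\Big)^{1/2}.$$

**A2. Bounded differences.** A function of independent variables that changes by at most $b_i$ with the $i$th variable is sub-Gaussian with variance proxy $\frac14\sum b_i^2$.

**A3. Weighted VC bound.** For i.i.d. $X_i\in\mathbb R^d$, with the supremum over halfspaces $H$,
$$\mathbb E\sup_H\Big|\sum v_i\big(\mathbf 1\{X_i\in H\}-\Pr[X_i\in H]\big)\Big|\le C\sqrt d\,\|v\|.$$
This follows from symmetrization, Dudley's inequality and the VC covering bound [Ver18, Chapter 8], applied to the measure with masses $v_i^2/\|v\|^2$.

**A4. Prékopa–Leindler.** If nonnegative functions satisfy $h((1-t)y+ty')\ge f(y)^{1-t}g(y')^t$ for all $y,y'$, then $\int h\ge(\int f)^{1-t}(\int g)^t$.

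**A5. Stein's equation [CGS11, Lemma 2.4].** If $\psi$ is odd and continuous with $|\psi|\le\frac12$, then $f'(t)-tf(t)=\psi(t)$ has a $C^1$ solution with $|f|,|f'|\le1$.

**A6. zCDP [BS16].** Pure DP implies zCDP with the same budgets. Adding $N(0,\sigma^2I)$ to a statistic with sensitivity at most $\sigma\epsilon_i$ in entry $i$ is zCDP.

## Appendix B. Missing Proofs from Section 3

Draw $\theta$ from the density $p(\theta)=\prod_j\sqrt d\cos^2(\pi\sqrt d\,\theta_j/2)$ on $[-d^{-1/2},d^{-1/2}]^d$. It is supported in the unit ball, and $\mathbb E\|\nabla\log p\|^2=\pi^2d^2$. By projecting, we may assume $\|\hat\theta\|\le1$.

Let $g_i=X_i-\theta$ and $M=\mathbb E[\hat\theta\mid X]$. The Bayes risk is $R=R_1+R_2$, where
$$R_1=\mathbb E\|M-\theta\|^2,\qquad R_2=\mathbb E\|\hat\theta-M\|^2.$$
Integration by parts in $\theta$ gives $d=\mathbb E\langle\hat\theta-\theta,\sum_ig_i+\nabla\log p(\theta)\rangle$. By Cauchy–Schwarz,
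$$\sum_i\mathbb E\langle\hat\theta-\theta,g_i\rangle\ge d\,(1-\pi\sqrt R). \tag{3}$$

### B.1 Proof of Theorem 1

**Lemma 6.** *If $\epsilon_i\le1/8$, then*
$$\mathbb E\langle\hat\theta-\theta,g_i\rangle\le(1+C\epsilon_i)\,\epsilon_i\sqrt{R_2/\kappa}+4\delta\sqrt d,$$
*where $\delta=0$ for zCDP.*

*Proof.* Write $\epsilon=\epsilon_i$, and condition on $\theta$ and the other samples. Let $P_g$ be the output law when $g_i=g$. Take independent standard Gaussian vectors $g,g'$, and let $\mu$ be the mean of $P_{g'}$. By symmetry of $g$, the conditional correlation equals
$$\tfrac12\,\mathbb E_{g,g'}\int\langle y-\mu,g\rangle\,d(P_g-P_{-g})(y). \tag{4}$$

*Approximate DP.* Any two measures satisfy
$$|P-Q|\le(e^\epsilon-1)P+(P-e^\epsilon Q)_++(Q-e^\epsilon P)_+.$$
Also $P_g\le e^\epsilon P_{g'}+(P_g-e^\epsilon P_{g'})_+$. By privacy, each positive part has mass at most $\delta$. Hence
$$|P_g-P_{-g}|\le e^\epsilon(e^\epsilon-1)P_{g'}+\nu,$$
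where $\nu$ has mass at most $4\delta$. We have $\mathbb E_g|\langle y-\mu,g\rangle|=\sqrt{2/\pi}\,\|y-\mu\|$ and $\|y-\mu\|\le2$. So (4) is at most
$$\frac{e^\epsilon(e^\epsilon-1)}{\sqrt{2\pi}}\,\mathbb E_{g'}\int\|y-\mu\|\,dP_{g'}+4\delta\sqrt d.$$
Average over the conditioning and apply Jensen's inequality.

*zCDP.* Let $\ell=dP_g/dP_{-g}$ and $k=dP_{-g}/dP_{g'}$, and take moments under $P_{-g}$. The Rényi bounds give
$$\mathbb E(\ell-1)^2\le e^{\epsilon^2}-1,\qquad \mathbb E\ell^{\pm1/\epsilon}\le e,\qquad \mathbb Ek^{\pm1/\epsilon}\le e.$$
Since $|e^x-1|\le|x|e^{|x|}$, both $\ell-1$ and $k-1$ have $L^4$ norm $O(\epsilon)$. Therefore
$$\int\frac{(dP_g-dP_{-g})^2}{dP_{g'}}=\mathbb E[(\ell-1)^2k]\le\epsilon^2+O(\epsilon^3).$$
By Cauchy–Schwarz, (4) is at most $\frac\epsilon2(1+C\epsilon)\big(\mathbb E_{g'}\int\|y-\mu\|^2dP_{g'}\big)^{1/2}$. Average as before. ∎

To prove the theorem, we may assume that $\alpha\le1/64$ and $R\le\alpha^2$. Put $b_i=(1-\epsilon_i/\tau)_+$, with the convention $0\cdot\infty=0$. Then $\sum b_i\epsilon_i=\kappa d/\tau$, and (1) gives
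$$d\sum(1-b_i)^2+\frac1\kappa\Big(\sum b_i\epsilon_i\Big)^2=d\,n_{\rm eff}. \tag{5}$$

Now reset $b_i$ to zero whenever $\epsilon_i>\sqrt\alpha$. The removed values sum to at most $\kappa d/(\tau\sqrt\alpha)\le C\sqrt\alpha\,n_{\rm eff}$. So the left side of (5) grows by a factor of at most $1+C\sqrt\alpha$.

Since the $g_i$ are independent,
$$\sum(1-b_i)\,\mathbb E\langle\hat\theta-\theta,g_i\rangle=\mathbb E\Big\langle M-\theta,\sum(1-b_i)g_i\Big\rangle\le\Big(R_1d\sum(1-b_i)^2\Big)^{1/2}.$$
Bound the remaining part of (3) by Lemma 6. Cauchy–Schwarz and (5) then give
$$\begin{aligned}d(1-\pi\alpha)-4n\delta\sqrt d&\le\Big(R_1d\sum(1-b_i)^2\Big)^{1/2}+(1+C\sqrt\alpha)\sqrt{R_2/\kappa}\sum b_i\epsilon_i\\&\le(1+C\sqrt\alpha)\sqrt{R\,d\,n_{\rm eff}}.\end{aligned}$$
Rearranging proves the theorem. ∎

### B.2 Proof of Theorem 2

Put $r=\sqrt{2\pi}\,d/(n\epsilon)$. Then $\alpha^2=d/n+r^2$, and $\alpha,r,\epsilon$ have the same order. Suppose that along a subsequence some pure DP estimator has $R\le(1+o(1))\alpha^2$. Writing $\bar X$ for the sample mean, (3) gives
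$$\mathbb E\|\hat\theta-\bar X\|^2=R-2\mathbb E\langle\hat\theta-\theta,\bar X-\theta\rangle+d/n\le(1+o(1))r^2.$$

Add independent $N(0,r^2I/d)$ noise to $\hat\theta$ to obtain a private output $Y$. Set
$$W=Y-\bar X,\qquad U=\frac W{\|W\|},\qquad W_i=W+\frac{g_i}n,\qquad T_i=\frac{\langle W_i,g_i\rangle}{\|W_i\|}.$$
Then $\mathbb E\|W\|^2\le(2+o(1))r^2$.

The vector $W_i$ is a function of $Y$, $\theta$ and the samples other than $X_i$. By privacy, the law of $(W_i,g_i)$ has density in $[e^{-\epsilon},e^\epsilon]$ with respect to the product of its marginals. Under that product, $T_i$ is standard normal and independent of $W_i$.

Outside an event of probability $e^{-\Omega(d)}$, we have $\|g_i\|\le2\sqrt d$ and, because of the added noise, $\|W\|\ge r/2$. In that case $\|W_i\|/\|W\|=1+O(\epsilon/\sqrt d)$, so
$$\langle U,g_i\rangle=T_i-\frac{\|g_i\|^2}{n\|W_i\|}+O\Big(\frac{\epsilon(1+|T_i|)}{\sqrt d}\Big).$$
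The middle term is $O(\epsilon)$.

Fix a nonzero odd function $f$ that vanishes on $[-10,10]$, with $f'$ Lipschitz and $0\le f'\le1$. For $G\sim N(0,1)$, let $\beta=\mathbb Ef'(G)>0$. Then $\beta=\mathbb E[Gf(G)]\ge10\,\mathbb E|f(G)|$. Taylor expansion gives
$$\mathbb Ef(\langle U,g_i\rangle)=\mathbb Ef(T_i)-\frac dn\,\mathbb E\frac{f'(T_i)}{\max\{\|W_i\|,r/4\}}+o(\epsilon).$$
Here replacing $\|g_i\|^2$ by $d$ costs $O(\epsilon/\sqrt d)$, and the exceptional event is negligible by (2).

By the density bound, the first term is at most $(e^\epsilon-1)\beta/10$. By the density bound and Jensen's inequality, the second expectation is eventually at least $\beta/(2r)$. Since $d/(2nr)=\epsilon/(2\sqrt{2\pi})$, we eventually have $\mathbb Ef(\langle U,g_i\rangle)\le-\epsilon\beta/11$ for every $i$.

On the other hand, A1 gives $\mathbb E\sup_{\|u\|\le1}|\sum_if(\langle u,g_i\rangle)|\le4\sqrt{nd}$. Hence $n\epsilon\beta/11\le4\sqrt{nd}$, which says that $t\le(44/\beta)^2$. Take $t_0=(44/\beta)^2$. ∎

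## Appendix C. Missing Proofs from Section 4

### C.1 Proof of Lemma 3

Let
$$h(y)=\sup_{\|u\|=1}\sum_iv_i\big(\mathbf 1\{\langle u,X_i-y\rangle>0\}-\tfrac12\big).$$
Sample $\hat\theta$ with density proportional to $e^{-h/2}$ on the ball of radius $B+1$. Entry $i$ changes $h$ by at most $v_i$, so this is pure DP.

The population version $\bar h(y)=S(\Phi(\|y-\theta\|)-\frac12)$ satisfies
$$\tfrac S3\min\{\|y-\theta\|,1\}\le\bar h(y)\le\tfrac S2\|y-\theta\|.$$
We have $|h-\bar h|\le N$, where $N$ is the supremum in A3. By A2, $N$ is sub-Gaussian with variance proxy $\|v\|^2/4$. Given the data, for $x\ge0$,
$$\Pr[\bar h(\hat\theta)\ge4N+x]\le e^{-x/4}\,\frac{\int e^{-\bar h/4}}{\int e^{-\bar h/2}}\le e^{-x/4}\,\frac{d!\,(12/S)^d+(B+1)^de^{-S/12}}{(4d/S)^de^{-d}}\le e^{3d-x/4}.$$
For the denominator we integrated over the ball of radius $4d/S\le1$ around $\theta$. The last step uses $S/d\ge1/a\ge\log(2B)/c_0$.

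It follows that $\bar h(\hat\theta)$ has $L^4$ norm $O(\sqrt d\|v\|+d)=O(aS)$. Thus $\mathbb E\min\{\|\hat\theta-\theta\|,1\}^4\le Ca^4$.

An error above $1$ requires $N>S/24$ or $\bar h(\hat\theta)\ge4N+S/6$. This has probability $e^{-\Omega(1/a)}$. It contributes at most $(2B+1)^4e^{-\Omega(1/a)}\le Ca^4$ when $c_0$ is small enough. ∎

### C.2 Privacy of Algorithm 1

**Lemma 7.** *For any $z,z'$, the difference $V_{z'}-V_z$ is a linear combination of functions $\psi_i(\langle\cdot,x\rangle)$ whose coefficients have absolute sum at most $2\operatorname{dist}(z,z')$. In particular, $|q_{V_z}-q_{V_{z'}}|\le\operatorname{dist}(z,z')$.*

*Proof.* Each subtraction in Step 1 applies the map $(a,b)\mapsto((a-b)_+,(b-a)_+)$, which is nonexpansive in $\ell_1$.

Let $J$ be the set of entries where $z$ and $z'$ differ. Run Step 1 with the initial weights on $J$ set to zero. A pair containing a zero weight has no effect, so the result $\tilde w^J$ is the same for $z$ and $z'$. By nonexpansiveness, both $\tilde w(z)$ and $\tilde w(z')$ are within $\ell_1$ distance $\sum_{i\in J}w_i$ of $\tilde w^J$. This proves the first claim. The second follows from $|\psi_i|\le\frac12$. ∎

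**Lemma 8.** *If $z$ is balanced, then $\Lambda(z)=\log Z(V_z)$.*

*Proof.* For continuous $V,V'$, let $V_t=(1-t)V+tV'$. The definition of $q$ gives
$$q_{V_t}((1-t)y+ty')\le(1-t)q_V(y)+tq_{V'}(y').$$
By A4, $\log Z(V_t)\ge(1-t)\log Z(V)+t\log Z(V')$.

Wherever $u_V(y)$ is unique, the right derivative of $q_{V_t}(y)$ at $t=0$ is $-(V'-V)(u_V(y))$. Dominated convergence therefore gives
$$\log Z(V')\le\log Z(V)+\mathbb E_{P_V}(V'-V)(u_V(y)).$$
Take $V=V_z$ and $V'=V_{z'}$. By Lemma 7 and balance, the last term is at most $\eta\operatorname{dist}(z,z')$. So the supremum defining $\Lambda(z)$ is attained at $z'=z$. ∎

**Lemma 9.** *Algorithm 1 is pure DP with budgets $(1+2\eta)w_i$.*

*Proof.* Let $z,z'$ differ only in entry $i$. On $\mathbb R^d$ the output density is $s(z)\exp(-q_{V_z}(y)-\Lambda(z))$. Both $\log s$ and $\Lambda$ are $\eta$-Lipschitz for $\operatorname{dist}$. With Lemma 7, the log-density changes by at most $(1+2\eta)w_i$. The same bound holds for the logarithm of its total mass.

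It remains to consider $\bot$. If both datasets are balanced, Lemma 8 shows that its probabilities are $1-s(z)$ and $1-s(z')$. The function $\log(1-s)$ is also $\eta$-Lipschitz.

Otherwise $\Delta(z),\Delta(z')\le w_i\le1$, so both total masses are at most $e/(3+e)<\frac12$. The map $x\mapsto\log(1-e^x)$ is $1$-Lipschitz when $e^x\le\frac12$, which finishes the proof. ∎

### C.3 Nearly Linear Scores

Call $V$ *$\gamma$-flat with center $c$* if it has a $C^2$ extension to the closed unit ball with value $0$ and gradient $c$ at the origin, and Hessian of norm at most $\gamma d$ everywhere.

**Lemma 10.** *Let $d\to\infty$ and $\gamma\to0$. Let $V$ be $\gamma$-flat with center $c$, and let $y\sim P_V$. Then*
$$\mathbb E\|y-c\|^2=(1+o(1))d^2,\qquad\|\mathbb Ey-c\|=o(d),\qquad\mathbb E\psi(\langle u_V(y),x\rangle)=o(1).$$
*These estimates are uniform in $V$, in $x\in\mathbb R^d$, and in odd continuous $\psi$ with $|\psi|\le\frac12$.*

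*Proof.* Subtracting $\langle c,\cdot\rangle$ from $V$ translates $y$, so assume $c=0$. The extension then satisfies $\|\nabla V\|\le\gamma d$ and $|V|\le\gamma d/2$. Write $r=\|y\|$ and $u=u_V(y)$.

*The radius.* The density of $P_V$ is at most $e^{\gamma d}$ times the probability density proportional to $e^{-\|y\|}$. Under the latter, $r$ has the Gamma$(d,1)$ law. Hence
$$\Pr[|r/d-1|>t]\le2\exp\big(\gamma d-d\min\{t,t^2\}/4\big).$$
So $\mathbb E(r/d-1)^2=o(1)$, which proves the first claim. Also $\Pr[r<2d/3]=e^{-\Omega(d)}$.

*The direction.* Any maximizer satisfies
$$y=\nabla V(u)+\lambda u \tag{6}$$
for some $\lambda$. Comparing it with $y/r$ gives $\langle u,y\rangle\ge r-\gamma d$, and so $|\lambda-r|\le2\gamma d$. Consequently $\mathbb E\|y-du\|=o(d)$. Since $\mathbb Eu=\mathbb E\nabla q_V=0$ by integration by parts, the second claim follows.

For two points $y,y'$ of norm at least $d/2$, equation (6) gives
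$$\langle y-y',u-u'\rangle\ge\Big(\frac{\lambda+\lambda'}2-\gamma d\Big)\|u-u'\|^2\ge\frac d4\|u-u'\|^2.$$
Thus $u$ is unique and $(4/d)$-Lipschitz on this region.

Fix a unit vector $e$ and put $T=\sqrt d\,\langle e,u\rangle$. Differentiate (6) in direction $e$, and project onto $u^\perp$. Since $\partial_eu\perp u$ and $\|\nabla^2V\,\partial_eu\|\le4\gamma$, almost everywhere on $\{r\ge d/2\}$ we have
$$K:=d\,\langle e,\partial_eu\rangle=\frac d\lambda\Big(1-\frac{T^2}d+O(\gamma)\Big),\qquad|K|\le4. \tag{7}$$

*Stein's identity.* Let $\chi(y)$ increase linearly in $r$ from $0$ at $d/2$ to $1$ at $2d/3$, and be constant elsewhere. For $f\in C^1$, integrating $\partial_e(\chi f(T)e^{-q_V})$ over $\mathbb R^d$ gives
$$\mathbb E[\chi Tf(T)]=\mathbb E[\chi Kf'(T)]+\sqrt d\,\mathbb E[f(T)\,\partial_e\chi].$$
Taking $f(T)=T$ and using $|T|\le\sqrt d$ yields $\mathbb ET^2\le4+o(1)$. By (7) and the concentration of $r$, we get $\mathbb E|\chi K-1|=o(1)$.

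Therefore $\mathbb E[f'(T)-Tf(T)]=o(1)$, uniformly over $e$ and over $f$ with $|f|,|f'|\le1$. For $x\ne0$, take $e=x/\|x\|$ and apply A5 to $t\mapsto\psi(t\|x\|/\sqrt d)$. This proves the third claim. ∎

**Lemma 11.** *Let $z_i\sim N(m,I_d)$ be independent, with $\|m\|\le1$ and $\log n=O(d)$. Let $f_i$ be $b_i$-Lipschitz, with $|f_i|\le b_i$ and $f_i(0)=0$. If $\max b_i=o(1)$ and $\sum b_i^2=o(d)$, then*
$$\mathbb E\sup_{\|u\|\le1}\Big\|\sum_i\big(f_i(\langle u,z_i\rangle)z_iz_i^\top-\mathbb E[f_i(\langle u,z_i\rangle)z_iz_i^\top]\big)\Big\|=o(d).$$

*Proof.* Let $\mathcal N$ be a $\frac14$-net of the sphere of size at most $9^d$. By symmetrization, it suffices to bound the expectation of
$$\max_{e\in\mathcal N}\ \sup_{\|u\|\le1}\Big|\sum_i\xi_if_i(\langle u,z_i\rangle)\langle e,z_i\rangle^2\Big|.$$
Put $Y_{ie}=b_i\langle e,z_i\rangle^2$ and $H=\max_e\sum_i\min\{Y_{ie},Y_{ie}^2\}$, and condition on the data.

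For each $e$, the terms with $Y_{ie}>1$ contribute at most $H$. By A1, the supremum of the remaining sum has mean at most $2\sqrt H\max_i\|z_i\|$. By A2, it has variance proxy $H$. The conditional expectation of the maximum is therefore at most
$$H+C\sqrt H\big(\max_i\|z_i\|+\sqrt d\big).$$

Since $\mathbb E\max_i\|z_i\|^2=O(d)$, it remains to show that $\mathbb EH=o(d)$. For $t=1/(4\max b_i)$,
$$\mathbb Ee^{t\min\{Y_{ie},Y_{ie}^2\}}\le1+t\,\mathbb E[Y_{ie}^2e^{tY_{ie}}]\le1+Ctb_i^2.$$
Thus $\mathbb EH\le t^{-1}d\log9+C\sum b_i^2=o(d)$. ∎

### C.4 Proof of Theorem 4

The lower bound is Theorem 1. For the upper bound, fix a small $\eta>0$. We construct a pure DP estimator with risk at most $(1+C\eta+o(1))\alpha^2$. This suffices because $\eta$ is arbitrary. All statements below hold far enough along the sequence, and $o(\cdot)$ terms may depend on $\eta$.

**Step 1: weights and pilot.** Let
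$$\tau'=\min\{\tau,\alpha/\eta\},\qquad v_i=\tau'\min\{1,\epsilon_i/\tau\},\qquad S=\sum v_i=\tau'n_{\rm eff}.$$
By (1),
$$v_i\le\min\Big\{\epsilon_i,\frac\alpha\eta\Big\},\qquad\|v\|^2\le\frac d{\eta^2},\qquad\frac d\alpha\le S\le\frac d{\eta\alpha},\qquad\frac{d(\|v\|^2+\kappa d)}{S^2}\le(1+\kappa\eta^2)\alpha^2. \tag{8}$$

Since $\max v_i=o(S)$, we can fix a set $I_0$ of users with total weight in $[\eta S,2\eta S]$. Lemma 3, applied to these users, gives a pilot $\theta_0$. Its error $m=\theta-\theta_0$ satisfies $\mathbb E\|m\|^4\le C\alpha^4/\eta^4$. From now on, sums run over $i\notin I_0$.

**Step 2: parameters.** By non-criticality and a diagonal argument, there is a sequence $L\to\infty$ such that
$$L\alpha\to0,\qquad L^2\,\#\{i:\alpha/L\le\epsilon_i\le L\alpha\}=o(n_{\rm eff}).$$
Set $\rho=(\log n/d)^{1/4}$ and
$$\sigma_i=\begin{cases}\eta,&\epsilon_i\le L\alpha,\\ \sqrt L,&\epsilon_i>L\alpha,\end{cases}\qquad w_i=\frac{v_i\sqrt{1+\sigma_i^2}}{1+4\eta},\qquad A=\frac{\sum v_i}{(1+4\eta)\sqrt{2\pi}}.$$
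By (8), $\max w_i\to0$ and $(1+2\eta)w_i\le\epsilon_i$.

By the definition of $\tau$, the budgets below $\alpha/L$ sum to at most $2\kappa d/\tau$. Their squares thus sum to $O(d/L)$. The squares of the budgets in $[\alpha/L,L\alpha]$ sum to $o(d)$, by the choice of $L$. Together with (8), this gives
$$\sum v_i^2/\sigma_i^2=o(d). \tag{9}$$

Run Algorithm 1 on $z_i=X_i-\theta_0$, and interpret $\bot$ as $y=0$. Return
$$\hat\theta=\theta_0+\Pi(y/A),$$
where $\Pi$ is the projection onto the ball of radius $\alpha/\eta^3$. The two stages use disjoint users, so Lemmas 3 and 9 give pure DP.

If $\|m\|>\alpha/\eta^3$, the error is at most $2\|m\|$. By the fourth moment bound, this case contributes at most $C\eta^2\alpha^2$ to the risk. So condition on a pilot with $\|m\|\le\alpha/\eta^3$. The $z_i$ are then independent $N(m,I)$, and the estimates below are uniform in $m$.

**Step 3: typical data are flat.** Let $V^\circ(u)=\sum w_i\psi_i(\langle u,z_i\rangle)$. On the unit sphere, $\mathbb EV^\circ(u)=F(\langle u,m\rangle)$, where
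$$F(t)=\sum w_i\Big(\Phi\Big(\frac t{\sqrt{1+\sigma_i^2}}\Big)-\frac12\Big),\qquad F'(0)=A,\qquad|F''(t)|\le A|t|.$$
So $V^\circ(u)-\mathbb EV^\circ(u)+F(\langle u,m\rangle)$ extends $V^\circ$ from the sphere to the ball, and it vanishes at the origin.

The last term has Hessian of norm at most $A\|m\|^3=o(d)$, by (8). For the centered term, apply Lemma 11 with $f_i=w_i\psi_i''$. We may take $b_i=O_\eta(v_i/\sigma_i)$, so its hypotheses follow from (8) and (9).

Thus, with probability $1-o(1)$, the function $V^\circ$ is $\gamma$-flat for a deterministic $\gamma\to0$. Its center is
$$c=Am+\sum\frac{w_i}{\sigma_i\sqrt{2\pi}}(z_i-m).$$
By (9),
$$\mathbb E\|c-Am\|^2\le\frac{d\|v\|^2}{2\pi}+o(d^2). \tag{10}$$

By Gaussian tails and (2), with probability $1-o(1)$ we also have $\|z_i\|\le2\sqrt d$ and $|\langle z_i,z_j\rangle|\le\rho d$ for all $i\ne j$. Let $\mathcal E$ be the event that these bounds and flatness all hold. On $\mathcal E$ the filter does nothing, so $V_z=V^\circ$.

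**Step 4: nearby data are flat.** Let $z\in\mathcal E$, and let $z'$ differ from $z$ on a set $J$ with $\operatorname{dist}(z,z')\le D$. Then
$$V_{z'}-V_z=\sum_{i\in J}\tilde w_i(z')\,\psi_i(\langle\cdot,z_i'\rangle)-\sum_i\beta_i\,\psi_i(\langle\cdot,z_i\rangle),$$
where $\beta_i=w_i$ on $J$ and $\beta_i=w_i-\tilde w_i(z')$ elsewhere.

In each sum, the coefficients lie in $[0,\max w_i]$. They total at most $2D$, by the proof of Lemma 7. Within each sum, the points with positive coefficients have norms at most $2\sqrt d$, and pairwise inner products at most $\rho d$ in absolute value. For the first sum this is guaranteed by the filter, and for the second by $\mathcal E$.

For any such points $x_i$ and coefficients $a_i$, split the Gram matrix $(\sqrt{a_ia_j}\langle x_i,x_j\rangle)_{ij}$ into its diagonal and off-diagonal parts. Bounding the latter in Frobenius norm gives
$$\Big\|\sum a_ix_ix_i^\top\Big\|\le4d\max w_i+2D\rho d=o(d).$$
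Since $|\psi_i''|\le\eta^{-2}$, the function $V_{z'}$ is $o(1)$-flat, uniformly in $z'$.

By Lemma 10, every such $z'$ is balanced. Hence $\Delta(z)=D$. By Lemma 8, the algorithm outputs $\bot$ with probability $1-s(z)\le\eta^3$.

**Step 5: the risk.** The error is at most $2\alpha/\eta^3$, so the complement of $\mathcal E$ contributes $o(\alpha^2)$. After averaging over the pilot, the output $\bot$ on $\mathcal E$ contributes at most $\eta^3\mathbb E\|m\|^2\le C\eta\alpha^2$.

In the remaining case $y\sim P_{V_z}$, and the projection can only bring $y/A$ closer to $m$. Write $y-Am=(y-c)+(c-Am)$. By Lemma 10, for $z\in\mathcal E$,
$$\mathbb E_y\|y-Am\|^2\le(1+o(1))d^2+o(d)\,\|c-Am\|+\|c-Am\|^2.$$
By (8) and (10), the middle term has expectation $o(d^2)$. This case therefore contributes at most
$$\frac{d^2+d\|v\|^2/(2\pi)+o(d^2)}{A^2}\le(1+C\eta+o(1))\,\frac{d(\|v\|^2+2\pi d)}{S^2}.$$
The last inequality in (8) completes the proof. ∎

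### C.5 Proof of Theorem 5

The lower bound is Theorem 1. For the upper bound, use Step 1 above with $\kappa=4$. That step does not require non-criticality.

For $i\notin I_0$, let $\bar z_i$ be the projection of $X_i-\theta_0$ onto the ball of radius $(1+\eta)\sqrt d$. Set
$$y=\sum v_i\bar z_i+N\big(0,\,4(1+\eta)^2d\,I\big),\qquad A=\sum v_i,\qquad\hat\theta=\theta_0+\Pi(y/A).$$
The sum has sensitivity $2(1+\eta)\sqrt d\,v_i$ in entry $i$, and $v_i\le\epsilon_i$. So the estimator is zCDP by A6.

As before, pilots with $\|m\|>\alpha/\eta^3$ contribute at most $C\eta^2\alpha^2$. For any other pilot, (2) implies that some sample is clipped only with probability $o(1)$. This event contributes $o(\alpha^2)$.

The remaining contribution is at most the risk of the unclipped estimator, which by (8) is at most
$$\frac{d\|v\|^2+4(1+\eta)^2d^2}{(1-2\eta)^2S^2}\le(1+C\eta)\alpha^2.$$
Since $\eta$ is arbitrary, the theorem follows. ∎
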